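# $L_2$ and BIBO stabilization of systems with unknown variable measurement delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unstable linear plants (finite-dimensional, retarded, or neutral with a contractive difference part) whose outputs reach the controller through one common unknown time-varying delay. Suppose that the plant has at least two linearly independent outputs, and take any uniformly bounded family of measurable delays. We prove that a single nonlinear controller gives a finite $L_2$ or BIBO gain for the whole family if and only if controllers which know the delay can do so with uniformly bounded gain. This yields the exact margin for fast-varying delays, which is infinite if, for example, the unstable poles are real. With one output the equivalence can fail, although delays of any given size are tolerated if their derivative is bounded above by a constant less than one. Linear controllers have a finite margin whenever there is a pole in the open right half-plane.

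## 1 Introduction and notation

Bonnet and Partington [1] gave conditions under which a retarded or neutral system, in open or closed loop, keeps its $L_2$ or BIBO stability when its delays vary near fixed values. Like those of [4, 7], these are sufficient conditions of small-gain type. They leave open the question of which variable delays can be tolerated by *some* controller. It is also observed in [1] that preserving the order of events gives only $\dot\tau\le1$, whereas the classical assumption is $\dot\tau\le v<1$. We address the question for a delay in the measurement path, and we shall see that for single-output plants this distinction is decisive.

For an unknown constant delay, time-invariant linear controllers have a finite margin as soon as the plant has a nonzero unstable pole [8]. Periodic controllers can handle a constant delay of any given size [9], and sufficiently slow variations of it [5]. Much less is known for large delays which vary quickly. For instance, the recent fixed-time design of [12] covers unknown constant delays for nilpotent systems, but unknown fast-varying measurement delays only for single integrators.

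The closest work is that of Okano, Wakaiki, Yang and Hespanha [10], on finite-dimensional plants whose *state* is sampled by a sensor with an uncertain clock. They found a sharp limit on the clock offset for first-order plants, and no limit for plants with two distinct poles. The observation that a vector measurement can make up for missing timing information is therefore theirs.

Here we allow output feedback, delay plants, persistent noise, and an arbitrary uniformly bounded family of measurable delays, so that data may be held, skipped or reordered. Our main result, Theorem 3.1, says that with two or more independent outputs sharing the delay, *knowledge of the delay makes no difference to stabilizability*. Both the informed and the uninformed problem reduce to the same observability condition. The result concerns the existence of a finite gain; we do not estimate that gain, which may be very large.

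Section 2 describes the systems, and the main theorem is proved in Section 3. In Section 4 we deduce the exact margin for fast-varying delays, show that neither the second output nor the nonlinearity can be dispensed with, and allow small variations of the delays inside the plant. Section 5 contains examples.

### Notation

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\mathbb B$ for the closed unit ball of $\mathbb R^n$. Loop signals vanish for $t<0$. Throughout, $p\in\{2,\infty\}$, and $p=\infty$ corresponds to BIBO stability. The letter $M$ denotes constants which may change from line to line. To a delay $\tau$ we associate $\varphi(t)=t-\tau(t)$.

## 2 The class of systems studied

We consider the feedback loop
$$
x=G(u+r),\qquad y(t)=x(t-\tau(t))+d(t),\qquad u=Ky, \tag{1}
$$
where $u(t)\in\mathbb R^m$, $x(t)\in\mathbb R^q$, and $r,d$ are disturbances.

**Hypothesis (P).**

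* $G=N/D$, where the scalar $D\not\equiv0$ and the entries of $N$ are Laplace transforms of real distributions supported in some interval $[0,R-2]$.
* $G(s)=C(sI-A)^{-1}B+\hat g(s)$. Here $(A,B,C)$ is real and minimal of order $n\ge1$, the eigenvalues of $A$ lie in $\{\operatorname{Re}s\ge0\}$, and $e^{\alpha t}g\in L_2$ for some $\alpha>0$.
* The $q$ rows of $G$ are linearly independent over $\mathbb R$.

This is assumed throughout. The last condition only removes redundant outputs, and it allows $q\ge2$ with a single input. We put
$$
f_\xi(t)=Ce^{At}\xi .
$$
For $\xi\ne0$ this analytic function is not identically zero.

The nominal systems of [1], with real coefficients, are included. They have the form
$$
\dot X(t)+\sum_\ell A_{-\ell}\dot X(t-\eta_\ell)=\sum_jA_jX(t-h_j)+\int_0^{\vartheta}P(\theta)X(t-\theta)\,d\theta+\sum_kB_ku(t-\sigma_k), \tag{2}
$$
with $P$ a polynomial and $\sum_\ell\|A_{-\ell}\|<1$. The outputs may be any independent linear combinations of finitely many delayed components of $X$.

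To check this, write (2) as $\Delta(s)\hat X=\tilde B(s)\hat u$ and take $D=\det\Delta$. For small $\alpha>0$ we have $\Delta(s)^{-1}=O(1/|s|)$ at infinity in $\{\operatorname{Re}s\ge-\alpha\}$. So $G$ has finitely many poles there, and after decreasing $\alpha$ they all satisfy $\operatorname{Re}s\ge0$. Subtracting the principal parts and applying the Paley–Wiener theorem gives the required decomposition.

A *controller* is a causal map $K$ between spaces of locally $L_p$ signals such that (1) has a unique solution on every interval $[0,t]$. Let $\mathcal T$ be a family of measurable delays $\tau:[0,\infty)\to[0,H]$. We say that $K$ *$L_p$-stabilizes $\mathcal T$ with gain $\gamma$* if
$$
\|x\|_p+\|u\|_p\le\gamma(\|r\|_p+\|d\|_p)\qquad\text{for all }\tau\in\mathcal T\text{ and }r,d\in L_p .
$$
Taking $r=d=0$ shows that then $K0=0$.

For $h\ge0$, $\mu>0$ and $0<v\le\infty$, let $\mathcal T(h,\mu,v)$ consist of the measurable delays with
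$$
h\le\tau(t)\le h+\mu,\qquad \tau(t')-\tau(t)\le v(t'-t)\quad(t<t').
$$
Downward jumps are allowed. The value $v=1$ gives the order-preserving delays, and $v=\infty$ gives the fast-varying ones.

We call $\mathcal T$ *non-holding* if $|\{t:\varphi(t)\in[s,s+\epsilon]\}|\to0$ as $\epsilon\to0$, uniformly in $s$ and $\tau\in\mathcal T$. The family $\mathcal T(h,\mu,v)$ is non-holding when $v<1$, since this measure is then at most $\epsilon/(1-v)$.

We shall need inputs whose effect ends after a finite time. As in flatness-based motion planning [3], we use the fact that the input $D*\psi$ produces the output $N*\psi$. Call $z$ an *admissible curve* if $z=N*\psi$ for some $\psi\in C^\infty(\mathbb R;\mathbb R^m)$.

**Lemma 2.1.**

1) *Every $f_\xi$ is admissible. Moreover, there is a linear map $\xi\mapsto u_\xi\in C_c^\infty(0,R)$ such that $Gu_\xi=f_\xi$ on $[R,\infty)$.*

2) *If $z$ is admissible, $a\ge0$ and $T>0$, then there is a smooth input $u$ with $Gu=z$ on $[a+R,a+R+T]$, such that $u$ and $Gu$ are supported in $(a,a+T+2R)$.*

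3) *If $q\ge2$, then for any finitely many lines through $0$ in $\mathbb R^q$ there is an admissible curve $e^{\lambda t}b$ with $\lambda>0$, $|b|=1$ and $b$ on none of these lines.*

4) *If $q=1$, then every polynomial is admissible.*

*Proof.* 1) By controllability, write $\xi=\sum_{k<n}A^kBQ_k$ with the $Q_k$ linear in $\xi$. Put $Q(s)=\sum Q_ks^k$ and
$$
\psi(t)=\frac1{2\pi i}\oint e^{st}\,\frac{Q(s)}{D(s)}\,ds,
$$
where the contour consists of equal small circles about the eigenvalues of $A$. Then $\psi$ is real, $D*\psi=0$, and
$$
(N*\psi)(t)=\frac1{2\pi i}\oint e^{st}G(s)Q(s)\,ds=f_\xi(t).
$$
Take $u_\xi=D*(\chi\psi)$, where $\chi$ is smooth, equal to $0$ for $t\le\frac12$ and to $1$ for $t\ge1$.

2) Take $u=D*(\chi\psi)$, where now $\chi=1$ near $[a+2,a+R+T]$ and $\chi$ is supported in $[a+1,a+R+T+1]$.

3) The curve $e^{\lambda t}N(\lambda)w$ is admissible for $\lambda>0$ and $w\in\mathbb R^m$. For each of the lines choose $c_i\ne0$ orthogonal to it. By (P), none of the analytic functions $(\lambda,w)\mapsto c_i^TN(\lambda)w$ vanishes identically. Hence neither does their product.

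4) Some entry $N_i$ of $N$ is nonzero. On polynomials it acts as a power of $d/dt$ times an invertible power series in $d/dt$, and so it is surjective. ∎

## 3 Stabilization properties

The relevant condition is uniform observability of the unstable modes through the delay.

**Condition $(O_p)$.** There exist $T>H$ and $c>0$ such that
$$
\|f_\xi(\varphi(\cdot)-a)\|_{L_p[a+H,\,a+T]}\ge c|\xi|\qquad\text{for all }\tau\in\mathcal T,\ a\ge0,\ \xi\in\mathbb R^n .
$$

Clearly $(O_2)$ implies $(O_\infty)$.

**Theorem 3.1.** *Let $G$ satisfy (P), let $\mathcal T$ be any nonempty family of measurable delays with values in $[0,H]$, and let $p\in\{2,\infty\}$. Consider the following statements.*

* (a) *One controller $L_p$-stabilizes $\mathcal T$.*
* (b) *There is $\gamma<\infty$ such that each $\tau\in\mathcal T$ is $L_p$-stabilized with gain $\gamma$ by a controller $K_\tau$, which may depend on the whole function $\tau$.*
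* (c) *Condition $(O_p)$ holds.*

1) *We always have* (a) ⇒ (b) ⇒ (c).

2) *If $q\ge2$, then the three statements are equivalent.*

3) *If $\mathcal T$ is non-holding, then all three hold, for every $q\ge1$.*

*In 2) and 3), the controller constructed for $p=2$ also gives BIBO stability.*

The proof occupies the rest of this section.

### 3.1 Necessity of the observability condition

That (a) implies (b) is trivial. For the second implication we use an input of the kind introduced by Perron [11].

Suppose that (b) holds and $(O_p)$ fails. For each large integer $J$ there are $\tau\in\mathcal T$, $a\ge0$ and a unit vector $\xi$ such that
$$
\|f_\xi(\varphi(\cdot)-a)\|_{L_p[a+H,\,a+JR]}\le J^{-n}. \tag{3}
$$
The constants below do not depend on $J,\tau,a,\xi$. Put
$$
m_k=|e^{AkR}\xi|,\qquad \xi_k=e^{AkR}\xi/m_k,\qquad S_k=\sum_{0\le j<k}1/m_j .
$$
Since $1/m_j\le\|e^{-AjR}\|\le M(1+j)^{n-1}$, we have $S_J\le MJ^n$.

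Define $r(a+t)=\sum_{0\le k<J}u_{\xi_k}(t-kR)$. By Lemma 2.1,
$$
|(Gr)(a+t)-S_kf_\xi(t)|\le M\qquad(kR\le t\le(k+1)R,\ \ 0\le k<J). \tag{4}
$$
Let $d=-(Gr)\circ\varphi$ on $[0,a+JR]$ and $d=0$ afterwards. This function vanishes before $a$ and is bounded by $M$ on $[a,a+H]$. Together with (3) and (4), this gives
$$
\|r\|_p+\|d\|_p\le MJ^{1/p}.
$$
As $K_\tau0=0$, the solution of (1) on $[0,a+JR]$ is $y=0$, $u=0$, $x=Gr$.

By (4) and observability of $(C,A)$, the $L_p$ norm of $x$ on the $k$th interval is at least $c_0S_km_k-M$, for some $c_0>0$. Now $S_1=1$ and
$$
S_{k+1}/S_k=1+1/(S_km_k).
$$
So for fixed $\Gamma$, only $O(\log J)$ indices $k<J$ satisfy $S_km_k\le\Gamma$. For large $J$ it follows that
$$
(J/2)^{1/p}(c_0\Gamma-M)\le\|x\|_p\le\gamma MJ^{1/p}.
$$
This is false if $\Gamma$ was chosen large enough, which proves part 1).

### 3.2 From experiments to controllers

Assume now $(O_p)$, with constants $T$ and $c$. We may enlarge $\mathcal T$ so that it contains all the shifts $\tau(a+\cdot)$ of its members. This preserves both $(O_p)$ and the non-holding property.

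Consider the problem of estimating $\xi$ from
$$
y(t)=(Gu+f_\xi)(\varphi(t))+e(t)\qquad(t\ge H), \tag{5}
$$
where $\tau\in\mathcal T$ and the error $e$ are unknown. To a starting time $a$ we associate
$$
W=[a+R,\,a+R+T],\qquad I=[a+R+H,\,a+R+T],\qquad a'=a+T+2R .
$$
A *stage* occupies $[a,a']$. It produces an admissible curve $z$ on $W$, as in part 2) of Lemma 2.1, and then selects one of finitely many outcomes from the values of $y$ on $I$. Different stages do not interfere, and $\varphi(I)\subset W$. Hence
$$
y(t)=z(\varphi(t))+f_\xi(\varphi(t))+e(t)\qquad(t\in I).
$$

An *experiment* is a finite decision tree of consecutive stages, possibly with no stage at all. Each leaf carries its finishing time $T'$ and an estimate $\hat\xi$. The experiment is *$\epsilon$-accurate on $U$* if there is a tolerance $\delta>0$ such that
$$
|e^{AT'}(\xi-\hat\xi)|\le\epsilon\qquad\text{whenever }\xi\in U,\ \tau\in\mathcal T,\ \|e\|_p\le\delta .
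$$
Note that the error is measured at the finishing time, after the unstable modes have amplified it.

For later use we allow a more general disturbance channel than in (1).

**Proposition 3.1.** *Assume $(O_p)$. Suppose that for each $\epsilon>0$ some experiment starting at time $T$ is $\epsilon$-accurate on $\mathbb B$. Replace the first equation of (1) by $x=Gu+Fr$, where $F=C(sI-A)^{-1}B_F+\hat g_F$ and $e^{\alpha t}g_F\in L_2$. Then there is a controller such that*
$$
\|x\|_p+\|u\|_p+\|\dot u\|_p\le M(\|r\|_p+\|d\|_p)\qquad(\tau\in\mathcal T). \tag{6}
$$
*If $p=2$, the same controller also satisfies (6) in the $L_\infty$ norm.*

*Proof.* The controller alternates estimation and correction, as in [9], and rescales itself in the manner of a zooming quantizer [2].

Choose $c_1\ge c$ with $\|f_\xi\circ\varphi\|_{L_p[H,T]}\le c_1|\xi|$ for all $\xi$ and $\tau$. Fix an $\epsilon$-accurate experiment, with tolerance $\delta$, where
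$$
\epsilon=\frac{c}{8c_1\|e^{AR}\|}.
$$
The controller works in cycles $[t_k,t_{k+1}]$, with $t_0=0$. With time counted from $t_k$, it does the following.

1. It applies $u=0$ on $[0,T]$ and computes $\rho_k=(2/c)\|y\|_{L_p[H,T]}$. If $\rho_k=0$, the cycle ends.
2. It runs the experiment on the data $y/\rho_k$, with all inputs multiplied by $\rho_k$, and obtains $T'$ and $\hat\xi$.
3. It applies $-\rho_ku_\zeta(\cdot-T')$ with $\zeta=e^{AT'}\hat\xi$, and ends the cycle at $T'+R$.

Each piece of input is determined before it is applied, so the loop is well posed. The cycle lengths lie between two positive constants, because the tree is finite.

By Lemma 2.1, the inputs of earlier cycles contribute to $x$ only a free motion of $(C,A)$. So during the $k$th cycle
$$
x(t)=(Gu^k)(t)+f_{\xi_k}(t-t_k)+C\int_{t_k}^te^{A(t-\theta)}B_Fr(\theta)\,d\theta+(g_F*r)(t).
$$
Here $u^k$ is the input of this cycle, $\xi_0=0$, and
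$$
\xi_{k+1}=e^{A(t_{k+1}-t_k)}(\xi_k-\rho_k\hat\xi)+\int_{t_k}^{t_{k+1}}e^{A(t_{k+1}-\theta)}B_Fr(\theta)\,d\theta .
$$

Let $\nu_k=\|r\|_p+\|d\|_p+\|g_F*r\|_\infty$, with the norms taken over the cycle. In cycle time, (5) holds with $\xi=\xi_k$ and $\|e\|_p\le M_1\nu_k$ for a fixed $M_1$. Thus $\rho_k\le M(|\xi_k|+\nu_k)$, and consequently
$$
|\xi_{k+1}|+\sup_{[t_k,t_{k+1}]}\big(|x|+|u|+|\dot u|\big)\le M(|\xi_k|+\nu_k). \tag{7}
$$

Suppose that $M_1\nu_k<\min(c/2,\delta)\,|\xi_k|$. Then $(O_p)$ gives
$$
|\xi_k|\le\rho_k\le(4c_1/c)|\xi_k|.
$$
Hence $\xi_k/\rho_k\in\mathbb B$ and $\|e/\rho_k\|_p\le\delta$. The experiment is therefore accurate, and the choice of $\epsilon$ gives
$$
|\xi_{k+1}|\le\tfrac12|\xi_k|+M\nu_k . \tag{8}
$$
In the opposite case $|\xi_k|\le M\nu_k$, and (8) follows from (7).

Finally, the Cauchy–Schwarz inequality gives
$$
|(g_F*r)(t)|^2\le M\int_0^te^{-2\alpha(t-\theta)}|r(\theta)|^2\,d\theta .
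$$
So the $\ell_p$ norm of $(\nu_k)$ is at most $M(\|r\|_p+\|d\|_p)$, and its $\ell_\infty$ norm is at most $M(\|r\|_\infty+\|d\|_\infty)$. Both assertions now follow from (7) and (8). ∎

### 3.3 The case of several outputs

A steep curve in the direction $b$ serves as a clock, at the price of hiding the component of $f_\xi$ along $b$. This alone is not enough, because the delay may deliver only those instants at which the error is parallel to $b$. If that can happen for every available $b$, however, the error must be turning, and its own direction can serve as the clock. We organize these two possibilities as an induction.

**Proposition 3.2.** *Suppose that $q\ge2$ and $(O_p)$ holds. Then for all $a\ge0$ and $\epsilon>0$ some experiment starting at $a$ is $\epsilon$-accurate on $\mathbb B$.*

*Proof.* A *configuration* is a finite set of affine subspaces of $\mathbb R^n$, each meeting $\mathbb B$. We use the same letter $Z$ for a configuration and for the intersection of its union with $\mathbb B$. Its complexity is $(k_n,\dots,k_0)$, where $k_j$ is the number of its members of dimension $j$. The lexicographic order on complexities is a well-ordering. Deleting a member, or replacing it by finitely many subspaces of smaller dimension, gives a simpler configuration.

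We prove by induction on the complexity that, for all $a$ and $\epsilon$, some experiment starting at $a$ is $\epsilon$-accurate on an *open* set containing $Z$. The configuration $\{\mathbb R^n\}$ then gives the proposition.

If $Z$ is empty or consists of one point, no stage is needed. Otherwise fix $a$ and $\epsilon$. For every simpler configuration $Z''$, choose an experiment starting at $a'$ which is $\epsilon$-accurate on an open set $U(Z'')\supset Z''$. These choices are made *before* the first stage is designed. This is possible because $a'$ does not depend on the curve used in that stage.

Let $S$ be a member of $Z$ of largest dimension, and let $Z'$ be the configuration obtained by deleting $S$. We choose $\xi_0$ and $\zeta\ne0$ as follows.

* If $\dim S>0$, write $S=\xi_0+L$ with $L$ a linear subspace, and take $\zeta\in L\setminus\{0\}$.
* If $S=\{\xi_1\}$, let $\xi_0$ be another point of $Z$, and take $\zeta=\xi_1-\xi_0$.

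For $\beta>0$ put
$$
W_\beta=\{s\in W:|f_\zeta(s)|\ge\beta\},\qquad E_\tau=\{t\in I:\varphi(t)\in W_\beta\}.
$$
By $(O_p)$ we have $\|f_\zeta\circ\varphi\|_{L_p(I)}\ge c|e^{A(a+R)}\zeta|$. Since $f_\zeta$ is bounded on $W$, we can fix $\beta$ so small that
$$
|E_\tau|>0\ \text{ for all }\tau\in\mathcal T,\qquad\text{and}\qquad \inf_\tau|E_\tau|>0\ \text{ if }p=2. \tag{9}
$$

Given an admissible curve $z$, define the compact sets
$$
Y=\{z(s)+f_\xi(s):s\in W_\beta,\ \xi\in S\cap\mathbb B\},
$$
$$
Z_w=\{\xi\in Z: z(s)+f_\xi(s)=w\text{ for some }s\in W\}\qquad(w\in\mathbb R^q).
$$
Thus $Z_w$ consists of the candidates which are compatible with an exact reading $w$.

**Step 1.** *There is an admissible $z$ with the following property:*
$$
\text{for each }w\in Y\text{ there is a simpler }Z''\text{ with }Z_w\subset U(Z''). \tag{10}
$$

*Case A: $S$ is a point.* Take $z=-f_{\xi_0}$. Every $w\in Y$ is nonzero, whereas $\xi_0$ can only give the reading $0$. So $Z_w\subset Z\setminus\{\xi_0\}$, which is simpler.

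When $\dim S>0$, put $V(s)=Ce^{As}L$. This subspace contains $f_\zeta(s)$, so it is nonzero for $s\in W_\beta$.

*Case B: only finitely many distinct lines occur among the $V(s)$, $s\in W_\beta$.* By Lemma 2.1 there is an admissible curve $e^{\lambda s}b$, with $\lambda>0$ and $|b|=1$, such that $V(s)\not\subset\mathbb Rb$ for all $s\in W_\beta$. Let $\Pi$ be the orthogonal projection onto $b^\perp$, and take $z(s)=\Lambda e^{\lambda s}b$ with $\Lambda>0$.

If $z(s)+f_\xi(s)=z(s')+f_{\xi'}(s')$ with $s,s'\in W$ and $\xi,\xi'\in\mathbb B$, then
$$
\Pi f_{\xi'}(s')=\Pi f_\xi(s),\qquad |s-s'|\le M/\Lambda, \tag{11}
$$
where $M$ does not depend on $\Lambda$.

We claim that (10) holds for large $\Lambda$. If not, it fails along a sequence $\Lambda_k\to\infty$, at readings $w_k$ coming from $s_k\in W_\beta$ and $\xi^k\in S\cap\mathbb B$. We may assume that $s_k\to s_*$ and $\xi^k\to\xi_*$. Since $V(s_*)\not\subset\mathbb Rb$, the set
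$$
S_*=\{\xi\in S:\Pi f_\xi(s_*)=\Pi f_{\xi_*}(s_*)\}
$$
is a proper affine subspace of $S$. Let $Z''$ be obtained from $Z$ by replacing $S$ by $S_*$.

By assumption each $Z_{w_k}$ contains a point outside $U(Z'')$. These points lie in $S\cap\mathbb B$, because $Z'\subset U(Z'')$. By (11), any limit point of them lies in $S_*\cap\mathbb B\subset U(Z'')$. This contradicts the openness of $U(Z'')$.

*Case C: infinitely many distinct lines occur.* The $2\times2$ minors of the restriction of $Ce^{As}$ to $L$ then vanish at infinitely many points of $W$. By analyticity, $\dim V(s)\le1$ for all $s$. Also, the values of $f_\zeta$ do not lie on a single line through $0$.

Take $z=\Lambda f_\zeta-f_{\xi_0}$. For $\xi\in S$ we have
$$
z(s)+f_\xi(s)=\Lambda f_\zeta(s)+f_{\xi-\xi_0}(s)\in V(s).
$$
Choose $\Lambda$ so large that $0\notin Y$, and let $w\in Y$.

If a point of $S$ gives the reading $w$ at time $s$, then $V(s)=\mathbb Rw$, and so $f_\zeta(s)\in\mathbb Rw$. By analyticity this happens for only finitely many $s\in W$. At each such $s$ the equation $z(s)+f_\xi(s)=w$ defines a proper affine subspace of $S$, since $V(s)\ne\{0\}$. Hence $Z_w$ is contained in a simpler configuration. This proves (10).

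**Step 2: the decision rule.** Fix $z$ as in Step 1. Let $Z_w^\kappa$ be the set of $\xi$ such that $\operatorname{dist}(\xi,Z)\le\kappa$ and $|z(s)+f_\xi(s)-w|\le\kappa$ for some $s\in W$.

If $Z_{w_0}$ lies in an open set, then by compactness so does $Z_w^\kappa$ for small $\kappa$ and all $w$ near $w_0$. As $Y$ is compact, (10) therefore provides open sets $Y_1,\dots,Y_J$ covering $Y$, simpler configurations $Z^{(1)},\dots,Z^{(J)}$, and $\kappa>0$, such that
$$
Z_w^\kappa\subset U(Z^{(j)})\qquad(w\in Y_j). \tag{12}
$$
After decreasing $\kappa$ we may also assume the following.

(i) If $\operatorname{dist}(\xi,S\cap\mathbb B)\le\kappa$ and $s\in W_\beta$, then every point within $\kappa$ of $z(s)+f_\xi(s)$ lies in $\bigcup_jY_j$.

(ii) If $\operatorname{dist}(\xi,Z')\le\kappa$, then $\xi\in U(Z')$.

By (9), choose $\theta$ with $|E_\tau|>(J+1)\theta$ for all $\tau$, taking $\theta>0$ if $p=2$ and $\theta=0$ if $p=\infty$. If the tolerance is small enough, then the set $E'=\{t\in I:|e(t)|>\kappa\}$ has measure at most $\theta$.

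The rule is as follows. If $|\{t\in I:y(t)\in Y_j\}|>\theta$ for some $j$, take the first such $j$ and continue with the experiment for $Z^{(j)}$. Otherwise continue with the experiment for $Z'$.

Let $\operatorname{dist}(\xi,Z)<\kappa$. In the first event there is $t\in I\setminus E'$ with $y(t)\in Y_j$, and (12) gives $\xi\in U(Z^{(j)})$.

In the second event $\xi$ cannot be within $\kappa$ of $S\cap\mathbb B$. For otherwise, by (i), $E_\tau$ would be covered by $E'$ and $J$ further sets of measure at most $\theta$. So $\xi\in U(Z')$ by (ii).

In both events the experiment which follows is accurate. The resulting tree is finite, and we take the least of the finitely many tolerances involved. ∎

Part 2) of Theorem 3.1 follows from Propositions 3.1 and 3.2, with $F=G$.

### 3.4 The special case of non-holding delays

We now prove part 3). Take $T=H+1$, so that $|I|=1$.

For a unit vector $\zeta$, the function $f_\zeta$ has finitely many zeros in $[0,T]$. Surround them by open intervals whose union has preimage of measure at most $\frac14$ under every $\varphi$. Outside these intervals, $|f_{\zeta'}|$ is bounded below for all $\zeta'$ near $\zeta$. Compactness of the sphere and shift invariance give $c_2>0$ such that
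$$
\big|\{t\in[a+H,a+T]:|f_\zeta(\varphi(t))|<c_2|e^{Aa}\zeta|\}\big|\le\tfrac14 \tag{13}
$$
for all $a$, $\zeta$ and $\tau$. In particular $(O_2)$ and $(O_\infty)$ hold, which settles the case $q\ge2$.

For $q=1$ we use one stage, with a curve shaped like a staircase. Let $M_0\ge1$ bound $|f_\xi|$ and $|\dot f_\xi|$ on $W$ for $\xi\in\mathbb B$. Put $\Lambda=9M_0$ and let $0<\kappa\le1$. Divide $W$ into intervals $W_j$ of length at most $\kappa$, and pick $s_j\in W_j$.

Take a continuous function equal to $j\Lambda$ on $W_j$, except in neighbourhoods of the division points. Since $\mathcal T$ is non-holding, we can choose these neighbourhoods so that their union has preimage of measure at most $\frac18$ under every $\varphi$. Let $z$ be a polynomial within $\kappa$ of this function on $W$. It is admissible by Lemma 2.1.

For a small tolerance, $|e|\le\kappa$ outside a set of measure at most $\frac18$. So on a set $E_0\subset I$ with $|E_0|\ge\frac34$ we have
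$$
|y(t)-j\Lambda-f_\xi(\varphi(t))|\le2\kappa,\qquad\text{where }\varphi(t)\in W_j .
$$

Fix a finite $\kappa$-net of $\mathbb B$. For $\xi'$ in the net put
$$
E(\xi')=\{t\in I:|y(t)-j\Lambda-f_{\xi'}(s_j)|\le4M_0\kappa\text{ for some }j\}.
$$
Let $\hat\xi$ be the first point of the net with $|E(\hat\xi)|\ge\frac34$, and $0$ if there is none. When $\xi\in\mathbb B$ and the error is within tolerance such a point exists, because $|\xi'-\xi|\le\kappa$ implies $E_0\subset E(\xi')$.

The set $E_0\cap E(\hat\xi)$ has measure at least $\frac12$. On it the two indices $j$ coincide, since $\Lambda>8M_0$, and hence $|f_{\xi-\hat\xi}(\varphi(t))|\le7M_0\kappa$. By (13),
$$
c_2|e^{A(a+R)}(\xi-\hat\xi)|\le7M_0\kappa .
$$
The finishing time does not depend on $\kappa$, so any accuracy can be reached. Proposition 3.1 completes the proof of Theorem 3.1. ∎

## 4 Stability margins

### 4.1 The exact margin for fast-varying delays

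With the convention $\inf\emptyset=\infty$, define
$$
\mu_0=\inf\{\mu>0:\ \text{some }f_\xi\text{ with }\xi\ne0\text{ has a zero in }[a,a+\mu]\text{ for every }a\ge0\}.
$$
This is the analogue, for irregular sampling, of the first pathological sampling period of [6].

**Theorem 4.1.** *Suppose that $q\ge2$ and $1\le v\le\infty$. If $\mu<\mu_0$, then one controller stabilizes $\mathcal T(h,\mu,v)$ in both the $L_2$ and the BIBO sense. If $\mu\ge\mu_0$, then no controller does so in either sense, even if it knows the delay. The second assertion also holds for $q=1$.*

*Proof.* Put $H=h+\mu$, and suppose first that $\mu<\mu'<\mu_0$. For each unit vector $\xi$ there is an interval $[s,s+\mu']\subset[0,\infty)$ on which $f_\xi$ has no zero. Every $\varphi$ maps $[s+h+\mu,\,s+h+\mu']$ into that interval. Compactness of the sphere gives $(O_2)$ for $a=0$, and shift invariance gives it for all $a$. Now apply Theorem 3.1.

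If $\mu_0<\infty$, the infimum is attained, as one sees by taking a convergent sequence of unit vectors. So for $\mu\ge\mu_0$ there is $\xi\ne0$ such that the zero set $\mathcal Z$ of $f_\xi$ meets every $[a,a+\mu]$ with $a\ge0$. Put
$$
\varphi(t)=\max\{s\in\mathcal Z\cup(-\infty,0]:s\le t-h\}.
$$
This defines a delay in $\mathcal T(h,\mu,1)$ for which $f_\xi(\varphi(t))=0$ for all $t\ge H$. Hence $(O_p)$ fails. ∎

Thus for $q\ge2$ the margin does not depend on $h$, on $p$, or on whether the order of events is preserved. It is usually easy to compute.

**Proposition 4.1.**

1) *If $C$ is injective, then $\mu_0=\infty$.*

2) *Suppose that distinct eigenvalues of $A$ with the same real part are complex conjugates. Then*
$$
\mu_0=\min\Big\{\frac{\pi}{\operatorname{Im}\lambda}:\ \operatorname{Im}\lambda>0,\ \ C\ker(A-\lambda I)\text{ contains a nonzero real vector}\Big\},
$$
*where $\min\emptyset=\infty$. In particular $\mu_0=\infty$ if all the unstable poles are real.*

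*Proof.* Part 1) is clear. For 2), suppose that $Aw=(\sigma+i\omega)w$ with $\omega>0$ and $Cw$ real and nonzero. Then $f_{\operatorname{Re}w}(t)=e^{\sigma t}\cos(\omega t)\,Cw$, so $\mu_0\le\pi/\omega$.

Conversely, let $f_\xi$, with $\xi\ne0$, have a zero in every interval $[a,a+\mu]$ with $a\ge0$. By the Jordan form and the hypothesis on the eigenvalues,
$$
f_\xi(t)=t^ke^{\sigma t}\big(\operatorname{Re}(e^{i\omega t}Cw)+o(1)\big)\qquad(t\to\infty).
$$
Here $w$ is an eigenvector for $\sigma+i\omega$ with $\omega\ge0$, and $w$ is real if $\omega=0$. By observability $Cw\ne0$, so $\omega=0$ is impossible.

Translating by multiples of $2\pi/\omega$, we find that $\operatorname{Re}(e^{i\omega t}Cw)$ has a zero in every closed interval of length $\mu$. If $t_0$ is such a zero, then $ie^{i\omega t_0}Cw$ is real, and the zeros are exactly $t_0+(\pi/\omega)\mathbb Z$. So $\mu\ge\pi/\omega$. ∎

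**Remark 4.1.** Part 1) applies to every unstable controllable finite-dimensional plant of order at least two whose state is measured. Such a plant can be stabilized under unknown fast-varying measurement delays of any given size.

### 4.2 The case of one output

The next proof uses nested uncertainty intervals, in the spirit of the first-order analysis in [10].

**Theorem 4.2.** *Suppose that $q=1$ and that $G$ has a real pole $\lambda>0$. If $\mu>(2\log3)/\lambda$, then no controller $L_p$-stabilizes $\mathcal T(h,\mu,1)$.*

*Proof.* Suppose that $K$ does. Choose $\xi$ with $f_\xi(t)=e^{\lambda t}$, and put
$$
t_k=R+k\mu/2,\qquad \kappa=(1-e^{-\lambda\mu/2})/2 .
$$
We construct a signal $y$ which is zero before $t_1+h$ and equals a constant $y_k$ on $[t_{k+1}+h,t_{k+2}+h)$. We also construct nested intervals $\Theta_k$ of length $\kappa^k$, with $\Theta_0=[0,1]$.

Write $x_\theta(t)=(GKy)(t)+\theta e^{\lambda t}$. By causality, $y_0,\dots,y_{k-1}$ determine $x_\theta$ up to time $t_{k+1}$. Let $\Theta_k=[\theta_-,\theta_+]$. Over $[t_k,t_{k+1}]$ the increment of $x_{\theta_+}$ exceeds that of $x_{\theta_-}$ by $2\kappa^{k+1}e^{\lambda t_{k+1}}$. There are two possibilities.

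* The increment of $x_{\theta_+}$ is at least $\kappa^{k+1}e^{\lambda t_{k+1}}$. Then put $y_k=x_{\theta_+}(t_k)$ and $\Theta_{k+1}=[\theta_+-\kappa^{k+1},\theta_+]$.
* Otherwise the increment of $x_{\theta_-}$ is at most $-\kappa^{k+1}e^{\lambda t_{k+1}}$. Then put $y_k=x_{\theta_-}(t_k)$ and $\Theta_{k+1}=[\theta_-,\theta_-+\kappa^{k+1}]$.

In both cases $y_k$ lies between $x_\theta(t_k)$ and $x_\theta(t_{k+1})$ for every $\theta\in\Theta_{k+1}$. So $x_\theta(s_k)=y_k$ for some $s_k=s_k(\theta)\in[t_k,t_{k+1}]$.

Given $\theta\in\Theta_k$, take
$$
\varphi(t)=\begin{cases}t-h-\mu/2,& t<t_1+h,\\ s_j(\theta),& t_{j+1}+h\le t<t_{j+2}+h,\quad 0\le j<k,\\ t-h,& t\ge t_{k+1}+h.\end{cases}
$$
This delay lies in $\mathcal T(h,\mu,1)$. Take $r=\theta u_\xi$, and let $d=-(Gr)\circ\varphi$ before $t_1+h$ and $d=0$ afterwards. The norms of $r$ and $d$ are bounded independently of $k$ and $\theta$.

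The loop reproduces $y$ up to time $t_{k+1}+h$, and so its output on $[t_k,t_{k+1}]$ is $x_\theta$. For the two endpoints of $\Theta_k$ these outputs differ by at least
$$
(\kappa e^{\lambda\mu/2})^k=\Big(\frac{e^{\lambda\mu/2}-1}{2}\Big)^k .
$$
This tends to infinity, contradicting the finite gain. ∎

**Remark 4.2.** Let $q=1$, and let the unstable poles be real, with one of them positive. Then $\mu_0=\infty$, so $\mathcal T(h,\mu,1)$ satisfies $(O_2)$ for every $\mu$, by the first part of the proof of Theorem 4.1.

Statement (b) holds too. When $\varphi$ is known, one stage with $z=0$ suffices: choose the point $\hat\xi$ of a fine net of $\mathbb B$ which minimizes $\|y-f_{\hat\xi}\circ\varphi\|_{L_2(I)}$. By $(O_2)$ this has any desired accuracy, and the proof of Proposition 3.1 applies with constants independent of $\tau$.

Yet (a) fails for large $\mu$. So part 2) of Theorem 3.1 is false for $q=1$. For such plants the achievable margin is infinite for every $v<1$ and finite at $v=1$. We do not determine its exact value at $v=1$.

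### 4.3 The case of linear controllers

**Theorem 4.3.** *Let $q\ge1$ and $0<v\le1$, and let $\lambda$ be a pole of $G$ with $\operatorname{Re}\lambda>0$. Suppose that a linear controller, possibly time-varying, $L_p$-stabilizes $\mathcal T(h,\mu,v)$. Then, with $T=\mu/(1+v)$,*
$$
e^{T\operatorname{Re}\lambda}\,|e^{\lambda\ell}-1|\le1+|e^{\lambda\ell}|\qquad(0<\ell\le vT).
$$
*In particular $\mu$ is bounded in terms of $\lambda$ and $v$. If $\lambda$ is real and $v=1$, then $\mu\le2\log(1+\sqrt2)/\lambda$.*

*Proof.* By linearity we may use complex signals. Let $\xi$ be an eigenvector of $A$ for $\lambda$. Put $r=u_\xi$, $t_k=R+kT$ and $w=e^{\lambda\ell}$. We may assume $w\ne1$.

For a binary sequence $\iota=(\iota_k)$, let $\tau=h+T$ before $t_1+h$, and afterwards
$$
\varphi(t_{k+1}+h+\theta)=t_k+\iota_k\ell+(1-v)\theta\qquad(0\le\theta<T).
$$
These values lie in $[t_k,t_{k+1}]$. The delay $h+T-\iota_k\ell+v\theta$ jumps only downwards and belongs to $\mathcal T(h,\mu,v)$. Let $d=-(Gr)\circ\varphi$ before $t_1+h$ and $d=0$ afterwards. Neither $r$ nor $d$ depends on $\iota$.

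Put $a_0=w/(w-1)$ and $a_1=-1/(w-1)$, so that $a_0+a_1=1$ and $a_0+a_1w=0$. For a word $\iota$ of length $k$, continued by zeros, let $a_\iota=\prod_{j<k}a_{\iota_j}$, and let $x^\iota,y^\iota$ be the loop signals. We claim that
$$
\sum_\iota a_\iota y^\iota=0\qquad\text{and}\qquad\sum_\iota a_\iota x^\iota=Gr\qquad\text{on }[0,t_{k+1}+h).
$$
The first identity implies the second, because $K$ is linear and causal. The first identity holds for $k=0$. If both hold for $k$, then on the next block the first sum, taken over words of length $k+1$, equals
$$
\sum_{i=0}^1a_i\,(Gr)\big(t_k+i\ell+(1-v)\theta\big)=(a_0+a_1w)\,e^{\lambda(t_k+(1-v)\theta)}C\xi=0 .
$$
This proves the claim by induction.

Taking norms on $[t_k,t_{k+1}]$ gives $e^{kT\operatorname{Re}\lambda}\le M(|a_0|+|a_1|)^k$ for all $k$, which yields the stated inequality. Fixing a small $\ell$ bounds $\mu$. For real $\lambda$ and $v=1$, the choice $\ell=T=\mu/2$ gives $w(w-1)\le w+1$, that is, $w\le1+\sqrt2$. ∎

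### 4.4 Variable delays inside the plant

Our controller does not need the retarded and input delays of the plant to be exactly constant. The perturbation argument is that of [1].

**Proposition 4.2.** *Consider (2) with $x=X$ and a disturbance $r$ added to its right-hand side. Suppose that $[\Delta(s)\ \ \tilde B(s)]$ has full row rank for $\operatorname{Re}s\ge0$. Suppose also that either $q\ge2$ and $(O_p)$ holds, or $\mathcal T$ is non-holding. Then there are a controller and $\epsilon>0$ such that the $L_p$ gain from $(r,d)$ to $(x,u)$ is uniformly bounded when $\tau\in\mathcal T$ and $h_j,\sigma_k,\vartheta$ are replaced by nonnegative measurable functions within $\epsilon$ of them.*

*Proof.* Here $F=\Delta^{-1}$. Near each point of the closed right half-plane there are analytic matrices $P_1,P_2$ with $\Delta P_1+\tilde BP_2=I$, and so $F=P_1+GP_2$. Hence the unstable part of $F$ has the form $C(sI-A)^{-1}B_F$. By Section 3, there is a controller satisfying (6).

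The variation of the delays acts as an extra disturbance $r'$. We have
$$
|x(t-h_j(t))-x(t-h_j)|\le\int_{\theta\ge0,\ |\theta-h_j|\le\epsilon}|\dot x(t-\theta)|\,d\theta,
$$
and similar estimates hold for the other terms. By Young's inequality, on every interval $[0,t]$,
$$
\|r'\|_p\le M\epsilon\big(\|x\|_p+\|\dot x\|_p+\|\dot u\|_p\big).
$$
The condition $\sum\|A_{-\ell}\|<1$ gives $\|\dot x\|_p\le M(\|x\|_p+\|u\|_p+\|r+r'\|_p)$. By causality (6) also holds on $[0,t]$, with $r+r'$ in place of $r$. So
$$
\|r'\|_p\le M\epsilon\big(\|r\|_p+\|r'\|_p+\|d\|_p\big).
$$
For $M\epsilon<1$ this bounds $r'$, and (6) gives the result. ∎

## 5 Examples

**A retarded system.** The system $\dot X(t)+X(t-2)=u(t)$ of [1] has exactly two unstable poles, $\lambda$ and $\bar\lambda$, with $\lambda\approx0.0864+0.8368i$.

If only $X(t)$ is measured, then $\mu_0=\pi/\operatorname{Im}\lambda\approx3.75$. No controller tolerates all order-preserving measurement delays of this range, although every range can be tolerated when $v<1$.

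If the sensor transmits the pair $(X(t),X(t-1))$, then $C\ker(A-\lambda I)$ is spanned by $(1,e^{-\lambda})^T$, which is not a multiple of a real vector. So $\mu_0=\infty$, and unknown fast-varying delays of any given size can be tolerated.

**The inverted pendulum.** For $\ddot X=X+u$ we obtain the following values of, or bounds on, the supremum of the tolerable ranges $\mu$. They hold in both the $L_2$ and the BIBO sense.

| Measurement | Controllers | $0<v<1$ | $1\le v\le\infty$ |
|---|---|---|---|
| $X$ or $(X,\dot X)$ | linear | finite | at most $2\log(1+\sqrt2)\approx1.76$ |
| $X$ | all | $\infty$ | at most $2\log3\approx2.20$ |
| $(X,\dot X)$ | all | $\infty$ | $\infty$ |

**A finite margin with two outputs.** Let $G=\big(1/(s^2+1),\,1/(s+1)\big)^T$. The functions $f_\xi$ have the form $(a\cos t+b\sin t,\,0)^T$, and the exact margin for fast-varying delays is $\mu_0=\pi$.

This plant also shows that for general families the two kinds of stability differ. Let $\varphi(t)=k\pi$ on $[k\pi,(k+1)\pi)$, except on the final subinterval of length $1/(k+1)$, where $\varphi(t)=k\pi+\pi/2$. Then $(O_\infty)$ holds, while the mode $\sin t$ violates $(O_2)$. By Theorem 3.1, this loop can be stabilized in the BIBO sense but not in the $L_2$ sense.
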